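\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\ts}{\boldsymbol{\theta}^\star}

\title{A Short Convergence Proof for Over-the-Air Federated Learning from Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In over-the-air federated learning, a shared wireless channel adds up the model updates of the users and corrupts the sum with noise. Sery, Shlezinger, Cohen, and Eldar showed that their COTAF algorithm nevertheless converges at rate $\mathcal{O}(1/T)$ for strongly convex objectives and heterogeneous data. Their main theorem is proved using a virtual sequence and four lemmas, which draw on earlier analyses of local stochastic gradient descent. We give a self-contained proof consisting of one inequality per communication round and one telescoping sum. Each user is analyzed separately, and the users are combined by Jensen's inequality. No virtual sequence, variance decomposition, or measure of heterogeneity is involved. We recover all three convergence bounds of COTAF with their stated constants, and find that the terms due to gradient variance, heterogeneity, and user sampling can be deleted. Of the local losses we require only convexity. The original proof uses this property implicitly, and we show that it cannot be dropped.
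\end{abstract}

\section{Introduction}
Federated learning (FL) trains one model from data that stay on the devices of many users \cite{mcmahan}. Its standard algorithm is local stochastic gradient descent (SGD), in which the users take several gradient steps on their own and a server averages the results. Over a wireless uplink, this average can be computed by the channel itself, at the price of additive noise. The convergent over-the-air FL (COTAF) algorithm of Sery \emph{et al.} \cite{sery} amplifies the updates as they shrink, so that the effective noise decays during training. The main theorem of \cite{sery} bounds the error of a weighted average of the server models. Two further theorems treat the last model, without and with fading.

The proofs in \cite{sery} follow Stich \cite{stich} and Li \emph{et al.} \cite{li} in tracking a virtual average of the local models at every SGD step. The gradients are not evaluated at this average. One therefore has to bound its distance from each user, split the gradients into mean and fluctuation, and use smoothness to compare the local minima with the global one. Fading calls for a second virtual sequence and two sampling lemmas. Later work on noisy channels also relies on virtual sequences \cite{wei}, and a recent extension of COTAF retains the same chain of lemmas \cite{fatima}. More refined analyses of smooth losses establish a speedup in the number of users \cite{scaffold,qu,zhu}.

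Here, we observe that the bounds of \cite{sery} need none of this machinery. They contain a drift term which does not decrease with the number of users. To reach them, it is enough to know that averaging the local models \emph{does no harm}, and this is Jensen's inequality. We thus follow a single user through a round, and express its progress through its loss at the broadcast model. Since that model is common to all users, their losses add up to the global objective, however different their data are. The same argument covers fading channels.

The tools are classical. Referring a pass of gradient steps to its starting point is the device of Nedi\'c and Bertsekas for incremental subgradient methods \cite{nedic}. Averaging subgradient steps, or whole passes, computed in parallel is studied in \cite{hishinuma,oliveira}. Within FL, the closest work in this spirit is that of Rahimi and Kalogerias \cite{rahimi}, who obtain an inverse square-root rate for projected federated averaging with nonsmooth convex losses, random participation, and no channel noise. Telescoping with polynomial weights is taken from \cite{lacoste,sparsified}. Our contribution is to show that this elementary route gives the theorems of \cite{sery} in full. The step that secures their constants is to compare each user with the \emph{midpoint} between the broadcast model and the optimum. No result from these works is used without proof.

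Section~\ref{sec:model} sets up the model and recalls the bound to be proved. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} examines the assumptions through two examples, and Section~\ref{sec:concl} concludes. The proofs of the theorems are in the appendix.

Vectors are written in boldface, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $\E$ is the expectation over all the randomness of the algorithm.

\section{System Model}\label{sec:model}
We recall the setting of \cite{sery}, keeping its notation where possible.

\subsection{Federated Learning}
Each user $n\in\{1,\dots,N\}$ has a local loss $f_n:\mathbb{R}^d\to\mathbb{R}$, the mean of a differentiable sample loss over its finite data set. The data sets need not be related in any way. The objective is
\[
F(\bt)\triangleq\frac1N\sum_{n=1}^N f_n(\bt),
\]
with minimizer $\ts$ and minimum $F^\star$.

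\subsection{Communication Channel Model}
When the users transmit vectors $\bv{x}_t^n$ with $\E\|\bv{x}_t^n\|^2\le P$, the server observes $\bv{y}_t=\sum_n\bv{x}_t^n+\tilde{\bv{w}}_t$. The noise $\tilde{\bv{w}}_t\sim\mathcal{N}(0,\sigma_w^2\bv{I}_d)$ is independent of the inputs and of the past. The downlink is error-free. The channel enters our bounds only through
\[
\kappa\triangleq\frac{d\sigma_w^2}{PN^2}.
\]

\subsection{Local SGD}
Training starts from a fixed $\bt_0$ and lasts $R$ rounds of $H$ steps, so there are $T=RH$ steps in all. In round $r\ge1$, every user resets its model to the server model $\bt_{(r-1)H}$ and computes
\begin{equation}\label{eq:sgd}
\bt_{t+1}^n=\bt_t^n-\eta_t\bv{g}_t^n,\qquad (r-1)H\le t<rH.
\end{equation}
Here $\bv{g}_t^n$ is the gradient at $\bt_t^n$ of the loss of a fresh, uniformly drawn local sample. Its conditional mean given the past is $\nabla f_n(\bt_t^n)$. The server then forms $\bt_{rH}$ from the outputs $\bt_{rH}^n$, as described in Subsection~\ref{sec:precoding}.

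\subsection{Problem Formulation}
Given $a>0$, define the weighted average of the server models by
\[
\hat{\bt}_T\triangleq\frac1{S_R}\sum_{r=1}^R(a+rH)^2\,\bt_{rH},\qquad
S_R\triangleq\sum_{r=1}^R(a+rH)^2\ge\frac{T^3}{3H},
\]
and let $\delta_0\triangleq\|\bt_0-\ts\|^2$. Suppose that $F$ is $L$-smooth and $\mu$-strongly convex, and that the stochastic gradients of user $n$ have second moment at most $G^2$ and variance at most $M_n^2$. For $\eta_t=\frac{4}{\mu(a+t)}$ with $a>\max\{16L/\mu,H\}$, the bound of \cite[Thm.~1]{sery} is
\begin{equation}\label{eq:target}
\E F(\hat{\bt}_T)-F^\star\le
\frac{4(T+R)}{3\mu S_R}(2a+H+R-1)B
+\frac{16dTHG^2\sigma_w^2}{3\mu PN^2S_R}(2a+T+H)
+\frac{\mu a^3\delta_0}{6S_R},
\end{equation}
where
\[
B\triangleq8H^2G^2+\frac1{N^2}\sum_{n=1}^NM_n^2+6L\Gamma,\qquad
\Gamma\triangleq F^\star-\frac1N\sum_{n=1}^N\inf f_n\ge0.
\]
We seek a direct proof of \eqref{eq:target} and of its two companion bounds. All we shall use about $B$ is that $B\ge8H^2G^2$.

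\section{Convergence of the COTAF Algorithm}\label{sec:main}
We first recall how COTAF aggregates the local models. We then state the bounds for additive noise channels, extend them to fading, and compare the proof with the original one.

\subsection{Precoding and Reception}\label{sec:precoding}
At time $t=rH$, user $n$ sends $\bv{x}_t^n=\sqrt{\alpha_t}\,(\bt_t^n-\bt_{t-H})$, where $\alpha_t\triangleq P/\max_n\E\|\bt_t^n-\bt_{t-H}\|^2$. The server adds $\bv{y}_t/(N\sqrt{\alpha_t})$ to its previous model. With $\bv{w}_t\triangleq\tilde{\bv{w}}_t/(N\sqrt{\alpha_t})$, this gives
\begin{equation}\label{eq:agg}
\bt_t=\frac1N\sum_{n=1}^N\bt_t^n+\bv{w}_t,\qquad
\E\|\bv{w}_t\|^2=\kappa\max_n\E\|\bt_t^n-\bt_{t-H}\|^2 .
\end{equation}
If the maximum is zero, we read \eqref{eq:agg} with $\bv{w}_t=0$.

\subsection{Performance Analysis}
We use the following assumptions.
\begin{itemize}
\item \emph{AS1:} $F(\bv{u})\le F(\bv{v})+\langle\nabla F(\bv{v}),\bv{u}-\bv{v}\rangle+\frac L2\|\bv{u}-\bv{v}\|^2$ for all $\bv{u},\bv{v}$.
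\item \emph{AS2:} $F(\bv{u})\ge F(\bv{v})+\langle\nabla F(\bv{v}),\bv{u}-\bv{v}\rangle+\frac\mu2\|\bv{u}-\bv{v}\|^2$ for all $\bv{u},\bv{v}$, with $\mu>0$, and each $f_n$ is convex.
\item \emph{AS3:} $\E\|\bv{g}_t^n\|^2\le G^2$ for every $n$ and every $t<T$.
\end{itemize}

These differ from the assumptions printed in \cite{sery} in two respects. First, \cite{sery} states smoothness and strong convexity for $F$ alone, but its proof applies both to every $f_n$, through \cite[Lem.~1]{li}. We keep only the convexity of $f_n$. Some condition on the local losses is unavoidable, since without one \eqref{eq:target} is false (Subsection~\ref{sec:counter}).

Second, AS3 is weaker than its counterpart in \cite{sery}. It has no variance condition, and it concerns only the iterates, as in \cite{li}, rather than every admissible parameter. The distinction matters because a strongly convex function cannot have bounded gradients on all of $\mathbb{R}^d$ \cite{nguyen}, whereas AS3 does hold in standard problems (Subsection~\ref{sec:ridge}).

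We begin with the averaged model.

\begin{theorem}\label{thm:avg}
Let AS1--AS3 hold, and let $\eta_t=\frac4{\mu(a+t)}$ with $a\ge\max\{3L/\mu,H\}$. Then
\begin{equation}\label{eq:avg}
\E F(\hat{\bt}_T)-F^\star\le
\frac{16TH(2+\kappa)G^2}{3\mu S_R}(2a+T+H)+\frac{\mu a^3\delta_0}{6S_R}.
\end{equation}
In particular, \eqref{eq:target} holds.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:avg}.
\end{IEEEproof}

The noise term and the initial term of \eqref{eq:avg} are exactly those of \eqref{eq:target}. The remaining term is smaller than the first term of \eqref{eq:target}, even with $M_n$ and $\Gamma$ set to zero. We turn next to the last model.

\begin{theorem}\label{thm:last}
Let AS1--AS3 hold, and let $\eta_t=\frac2{\mu(\gamma+t)}$ with $\gamma\ge H$. Then, with $C\triangleq B+4H^2G^2\kappa$,
\begin{equation}\label{eq:last}
\E F(\bt_T)-F^\star
\le\frac{L\big(16H(2+\kappa)G^2+\mu^2\gamma\delta_0\big)}{2\mu^2(T+\gamma)}
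\le\frac{L\max(4C,\mu^2\gamma\delta_0)}{\mu^2(T+\gamma)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:last}.
\end{IEEEproof}

The last expression in \eqref{eq:last} is half the bound of \cite[Thm.~2]{sery}.

In Theorem~\ref{thm:avg}, smoothness serves only to handle the final term of the average. Letting the analysis run for one more round removes this use and improves the dependence on $H$.

\begin{corollary}\label{cor}
Let AS2 hold, let AS3 hold for all $t<T+H$, and let $\eta_t=\frac4{\mu(a+t)}$ with $a\ge H$. Then
\[
\E F(\hat{\bt}_T)-F^\star\le
\frac{16(T+H)(2+\kappa)G^2}{3\mu S_R}(2a+T+2H)+\frac{\mu a^3\delta_0}{6HS_R}.
\]
\end{corollary}
\begin{IEEEproof}
Inequality \eqref{eq:sum} in Appendix~\ref{app:avg} is derived without AS1. Apply it with $R+1$ rounds, discard its first term, multiply by $\mu/(6HS_R)$, and use the convexity of $F$.
\end{IEEEproof}

As $R$ grows, this bound is asymptotic to $16(2+\kappa)G^2/(\mu R)$, which is $H$ times smaller than \eqref{eq:avg}.

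\subsection{Extension to Fading Channels}
Under fading, only the users whose channel gain exceeds a threshold $h_{\min}$ transmit. Denote this set by $\mathcal{K}_t$. Each of them inverts its channel, so that its signal arrives with gain $h_{\min}$. As in \cite{sery}, participation is modeled as follows.
\begin{itemize}
\item \emph{AS4:} $\mathcal{K}_t$ is a uniformly random set of $K$ users, independent of the past, the local samples, and the noise.
\end{itemize}
The server update of \cite{sery} at $t=rH$ is then
\begin{equation}\label{eq:fading}
\bt_t=\frac1K\sum_{n\in\mathcal{K}_t}\bt_t^n+\frac{\tilde{\bv{w}}_t}{Kh_{\min}\sqrt{\alpha_t}}.
\end{equation}

\begin{theorem}\label{thm:fading}
Under AS4, Theorems~\ref{thm:avg} and~\ref{thm:last} and Corollary~\ref{cor} hold for the update \eqref{eq:fading}, with $\kappa=d\sigma_w^2/(PN^2)$ replaced throughout by $\tilde\kappa\triangleq d\sigma_w^2/(PK^2h_{\min}^2)$.
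\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fading}.
\end{IEEEproof}

This contains \cite[Thm.~3]{sery}, whose bound is
\[
\frac{2L\max\big(4(\tilde C+D),\mu^2\gamma\delta_0\big)}{\mu^2(T+\gamma)},\qquad
\tilde C=B+4H^2G^2\tilde\kappa,\quad D=\frac{4(N-K)}{K(N-1)}H^2G^2\ge0.
\]
The sampling term $D$ is thus unnecessary. Theorem~\ref{thm:fading} also covers the averaged model, which \cite{sery} treats only without fading.

\subsection{Discussion}
All three theorems follow from Lemma~\ref{lem} in the appendix, a recursion for the server models alone. Its proof never compares the trajectories of two users. A single application of the triangle inequality, \eqref{eq:move}, controls both the local drift and the channel noise. Moreover, noise enters once in every step of the recursion, so there is no need to distinguish communication times from other times. This is why the virtual sequences, the variance and consensus lemmas, the summation lemma with periodic noise, and the sampling lemmas of \cite{sery} can all be dispensed with.

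The absence of $\Gamma$ does not mean that heterogeneity is free. It is accounted for by $G$, since the local gradients need not vanish at $\ts$. Also, Jensen's inequality ignores the reduction in SGD variance due to averaging. Our bounds, like those of \cite{sery}, therefore do not exhibit the linear speedup established in \cite{scaffold,qu,zhu}.

\section{Examples}\label{sec:examples}
The two examples below concern the scope of the assumptions. Neither is needed for the proofs.

\subsection{Linear Predictor}\label{sec:ridge}
The regularized least-squares loss used in the experiments of \cite{sery} satisfies AS1 and AS2. We check that, for either step size rule, it also satisfies AS3 with $G$ independent of $T$. We use the notation $\delta_r,s_r$ of Appendix~\ref{app:avg}.

The sample gradients have norm at most $c(1+\|\bt-\ts\|)$ for some constant $c$. Each SGD step thus multiplies $1+\|\bt_t^n-\ts\|$ by at most $1+c\eta_0$. Consequently, $\E\|\bv{g}_t^n\|^2\le c'(1+\delta_{r-1})$ throughout round $r$, where $c'=2c^2(1+c\eta_0)^{2H}$. Lemma~\ref{lem} uses the gradient bound only within the round considered. Together with \eqref{eq:growth}, it shows inductively that every $\delta_r$ is finite and that
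\[
\delta_r\le(1-\mu s_r)\delta_{r-1}+(2+\kappa)c's_r^2(1+\delta_{r-1}).
\]
Since $s_r\to0$, for large $r$ the right side is at most $(1-\frac{\mu s_r}2)\delta_{r-1}+\frac{\mu s_r}2\le\max\{\delta_{r-1},1\}$. Hence $\sup_r\delta_r<\infty$, and AS3 follows.

\subsection{A Non-Convex Local Loss}\label{sec:counter}
We show that \eqref{eq:target} can fail if only $F$ is assumed convex. Take $d=1$, $N=H=2$, $\sigma_w=0$, one sample per user, $\theta_0=1$, and $\eta_t=4/(17+t)$. Fix $T$. Let $\varphi(0)=0$, and let $\varphi'$ equal $-1$ on $(-\infty,-\eta_T]$, equal $1$ on $[0,\infty)$, and interpolate linearly in between. Set
\[
f_1(\theta)=2\varphi(\theta-1)+\tfrac18(\theta-1)^2,\qquad f_2(\theta)=\theta^2-f_1(\theta).
\]
Then $F(\theta)=\theta^2/2$, so $L=\mu=1$ and $a=17$ is admissible.

Consider a round that starts from the model $1$ at time $t<T$. User 2 does not move, because $f_2'(1)=0$. User 1 steps to $1-2\eta_t$, where its gradient is $-2-\eta_t/2=-2\eta_t/\eta_{t+1}$, so its second step returns it to $1$. Every server model therefore equals $1$, and $F(\hat\theta_T)-F^\star=1/2$.

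On the other hand, the interval $[-1,1]$ contains the optimum and all the iterates, and $|f_n'|\le5$ there. We may thus take $G=5$ and $M_n=1$. Since $|\varphi(u)|\le|u|$, both losses are at least $-8$, so $\Gamma\le8$. These constants do not depend on $T$. Hence the right side of \eqref{eq:target} is below $1/2$ for large $T$.

\section{Conclusions}\label{sec:concl}
We derived the convergence bounds of COTAF from one recursion over communication rounds, obtained by analyzing each user separately and then averaging. The argument asks less of the local losses than the original proof, gives bounds that are at least as strong, and treats additive noise and fading channels alike.

\appendices
\section{Proof of Theorem~\ref{thm:avg}}\label{app:avg}
We bound the progress of one round and then sum over the rounds. Write
\[
\delta_r\triangleq\E\|\bt_{rH}-\ts\|^2,\qquad
e_r\triangleq\E F(\bt_{rH})-F^\star,\qquad
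s_r\triangleq\sum_{t=(r-1)H}^{rH-1}\eta_t,\qquad
V\triangleq(2+\kappa)G^2 .
\]
Since $\nabla F(\ts)=0$, assumptions AS2 and AS1 give, respectively,
\begin{equation}\label{eq:growth}
e_r\ge\tfrac\mu2\delta_r\qquad\text{and}\qquad e_r\le\tfrac L2\delta_r .
\end{equation}

\noindent\textbf{The recursion for one round}:
\begin{lemma}\label{lem}
Under AS2 and AS3, for any positive deterministic step sizes and $1\le r\le R$,
\[
\delta_r\le\delta_{r-1}-s_r\big(\tfrac{3\mu}4\delta_{r-1}+\tfrac32e_{r-1}\big)+Vs_r^2 .
\]
\end{lemma}
\begin{proof}
Let $\bv{v}\triangleq\bt_{(r-1)H}$ be the broadcast model and let $\bv{z}\triangleq(\bv{v}+\ts)/2$, so that $\E\|\bv{v}-\bv{z}\|^2=\E\|\bv{z}-\ts\|^2=\delta_{r-1}/4$.\footnote{All expectations in this proof are finite. The iterates are square integrable by AS3, \eqref{eq:sgd}, and \eqref{eq:agg}. By convexity, $f_n(\bt)-f_n(\ts)$ lies between $\langle\nabla f_n(\ts),\bt-\ts\rangle$ and $\langle\nabla f_n(\bt),\bt-\ts\rangle$, and $2f_n(\bv{z})\le f_n(\bv{v})+f_n(\ts)$.} Let $\lambda_t\triangleq\sum_{j=(r-1)H}^{t-1}\eta_j$, which grows from $0$ to $s_r$ during the round.

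Fix a user $n$. By \eqref{eq:sgd}, AS3, and the triangle inequality for the root-mean-square norm,
\begin{equation}\label{eq:move}
\E\|\bt_t^n-\bv{v}\|^2\le G^2\lambda_t^2,\qquad (r-1)H\le t\le rH.
\end{equation}
Also $\E\|\nabla f_n(\bv{v})\|^2\le G^2$, because $\nabla f_n(\bv{v})$ is the conditional mean of the first stochastic gradient of the round. The point $\bv{z}$ is determined before the round starts. For each step $t$ of the round, we may therefore use unbiasedness, then the convexity of $f_n$ twice, and then Cauchy--Schwarz with \eqref{eq:move}:
\begin{align*}
\E\langle\bv{g}_t^n,\bt_t^n-\bv{z}\rangle
&=\E\langle\nabla f_n(\bt_t^n),\bt_t^n-\bv{z}\rangle
\ \ge\ \E[f_n(\bt_t^n)-f_n(\bv{z})]\\
&\ge\E[f_n(\bv{v})-f_n(\bv{z})]+\E\langle\nabla f_n(\bv{v}),\bt_t^n-\bv{v}\rangle
\ \ge\ \Delta_n-G^2\lambda_t,
\end{align*}
where $\Delta_n\triangleq\E[f_n(\bv{v})-f_n(\bv{z})]$. Expanding the square, and noting that $2\eta_t\lambda_t+\eta_t^2=\lambda_{t+1}^2-\lambda_t^2$, we get
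\[
\E\|\bt_{t+1}^n-\bv{z}\|^2\le\E\|\bt_t^n-\bv{z}\|^2-2\eta_t\Delta_n+G^2(\lambda_{t+1}^2-\lambda_t^2).
\]
Summing over the round gives $\E\|\bt_{rH}^n-\bv{z}\|^2\le\delta_{r-1}/4-2s_r\Delta_n+G^2s_r^2$. Therefore
\begin{equation}\label{eq:user}
\E\|\bt_{rH}^n-\ts\|^2\le2\E\|\bt_{rH}^n-\bv{z}\|^2+2\E\|\bv{z}-\ts\|^2
\le\delta_{r-1}-4s_r\Delta_n+2G^2s_r^2 .
\end{equation}

We now combine the users. The noise in \eqref{eq:agg} has mean zero and is independent of the local models. By \eqref{eq:move}, its second moment is at most $\kappa G^2s_r^2$. Jensen's inequality thus yields
\begin{equation}\label{eq:jensen}
\delta_r\le\frac1N\sum_{n=1}^N\E\|\bt_{rH}^n-\ts\|^2+\kappa G^2s_r^2 .
\end{equation}
Finally, adding the inequalities of AS2 based at $\bv{z}$ and evaluated at $\bv{v}$ and at $\ts$ gives $F(\bv{v})+F^\star\ge2F(\bv{z})+\frac\mu4\|\bv{v}-\ts\|^2$. With the first part of \eqref{eq:growth}, this implies
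\begin{equation}\label{eq:mid}
\frac4N\sum_{n=1}^N\Delta_n=4\,\E[F(\bv{v})-F(\bv{z})]
\ge2e_{r-1}+\tfrac\mu2\delta_{r-1}
\ge\tfrac32e_{r-1}+\tfrac{3\mu}4\delta_{r-1}.
\end{equation}
Substituting \eqref{eq:user} and \eqref{eq:mid} into \eqref{eq:jensen} proves the lemma.
\end{proof}

\noindent\textbf{Summing over the rounds}:
Let $b_r\triangleq a+rH$. Since $a\ge H$, every step of round $r$ satisfies $b_r/2\le a+t\le b_r$, so that $\frac{4H}{\mu b_r}\le s_r\le\frac{8H}{\mu b_r}$. Insert the lower bound in the negative term of Lemma~\ref{lem} and the upper bound in its last term, and multiply by $b_r^3$. Because $b_r^3-3Hb_r^2\le(b_r-H)^3=b_{r-1}^3$ and $b_r\ge b_{r-1}$, we obtain
\[
b_r^3\delta_r+\frac{6H}\mu b_{r-1}^2e_{r-1}\le b_{r-1}^3\delta_{r-1}+\frac{64H^2V}{\mu^2}b_r .
\]
This telescopes. As $\sum_{r=1}^Rb_r=R(2a+T+H)/2$, the result is
\begin{equation}\label{eq:sum}
b_R^3\delta_R+\frac{6H}\mu\sum_{r=0}^{R-1}b_r^2e_r\le a^3\delta_0+\frac{32THV}{\mu^2}(2a+T+H).
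\end{equation}
By \eqref{eq:growth} and $b_R\ge3L/\mu$, we have $b_R^3\delta_R\ge\frac6\mu b_R^2e_R$. The left side of \eqref{eq:sum} is thus at least $\frac6\mu\sum_{r=1}^Rb_r^2e_r$, which by the convexity of $F$ is at least $\frac{6S_R}\mu\big(\E F(\hat{\bt}_T)-F^\star\big)$. This proves \eqref{eq:avg}.

To deduce \eqref{eq:target}, split the factor $2+\kappa$ in \eqref{eq:avg}. The part containing $\kappa$ is the second term of \eqref{eq:target}. The other part equals $\frac{4R}{3\mu S_R}(2a+T+H)\cdot8H^2G^2$. It is at most the first term of \eqref{eq:target}, since $8H^2G^2\le B$, $T+R=R(H+1)$, and
\[
(H+1)(2a+H+R-1)-(2a+T+H)=2aH+H(H-1)+R-1\ge0 .
\]
This completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:last}}\label{app:last}
By \eqref{eq:growth}, Lemma~\ref{lem} implies $\delta_r\le(1-\mu s_r)\delta_{r-1}+Vs_r^2$. Let $c_r\triangleq\gamma+rH$. As before, $\gamma\ge H$ gives $\frac{2H}{\mu c_r}\le s_r\le\frac{4H}{\mu c_r}$. Multiplying by $c_r^2$ and using $c_r^2-2Hc_r\le c_{r-1}^2$, we get
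\[
c_r^2\delta_r\le c_{r-1}^2\delta_{r-1}+\frac{16H^2V}{\mu^2}.
\]
Summing over $r$ gives
\[
(T+\gamma)^2\delta_R\le\gamma^2\delta_0+\frac{16THV}{\mu^2}\le(T+\gamma)\Big(\gamma\delta_0+\frac{16HV}{\mu^2}\Big).
\]
The first inequality in \eqref{eq:last} now follows from $e_R\le\frac L2\delta_R$, and the second from $16HV\le16H^2V\le4C$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:fading}}\label{app:fading}
The aggregation rule entered the estimates above only through \eqref{eq:jensen}. By AS4, each user belongs to $\mathcal{K}_t$ with probability $K/N$, independently of the local models. Hence, at $t=rH$,
\[
\E\Big\|\frac1K\sum_{n\in\mathcal{K}_t}\bt_t^n-\ts\Big\|^2
\le\E\Big[\frac1K\sum_{n\in\mathcal{K}_t}\|\bt_t^n-\ts\|^2\Big]
=\frac1N\sum_{n=1}^N\E\|\bt_t^n-\ts\|^2 .
\]
The noise in \eqref{eq:fading} has mean zero and is independent of the local models and of $\mathcal{K}_t$. By \eqref{eq:move}, its second moment is at most $\tilde\kappa G^2s_r^2$. Thus \eqref{eq:jensen} holds with $\tilde\kappa$ in place of $\kappa$, and the remaining steps are unchanged.\hfill$\square$

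\end{document}
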